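\documentclass[11pt]{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\usepackage[a4paper,margin=2.4cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\Up}{\mathrm{Up}}
\newcommand{\Low}{\mathrm{Low}}

\title{Recurrence of a Critically Loaded Stochastic Ring Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a stochastic ring network at the corner of its stability region, where each of its $L$ cells has load exactly one, and ask whether it still empties infinitely often. We assume that the exit probabilities are at most $1/2$ and lie within a bounded factor of each other. The answer then depends on the \textit{mean number of laps} $\kappa$ made by a vehicle: the network is null recurrent if $\kappa\ge C\log^{3/2}L$ and transient if $\kappa\le c\log^{3/2}L$. In particular, arbitrarily many critical queues can be jointly recurrent. If the exit probabilities moreover do not depend on the vehicle type, the transition is sharp as $L\to\infty$. We then locate it in terms of a Brownian version of the \textit{up-right matching problem}, and find the limiting moment exponent of the return time on the recurrent side.

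\medskip\noindent
{\sc Keywords.} Critical load $\diamond$ Last-passage percolation $\diamond$ Null recurrence $\diamond$ Ring networks $\diamond$ Up-right matching
\end{abstract}

\section{Introduction}

This paper concerns a ring-shaped queueing network that is operated exactly at capacity. Slots circulate past $L$ queues. The vehicle at the head of a queue takes the first free slot and keeps it for a random distance, which may be several laps. The model was introduced in~\cite{SBKM} to describe roundabouts. Storm, Kager, Mandjes and Borst~\cite{SKMB} proved that it is positive recurrent precisely when every cell has load below one, and showed that it is transient when some load exceeds one. They left open whether it is recurrent on the boundary between these regimes.

We consider the most degenerate point of that boundary, the corner at which all $L$ loads equal one. \emph{Does the ring still empty infinitely often, and what decides this?} Three independent critical queues already form a transient system, so one might expect every large ring to be transient. We show that this is false, and that the deciding quantity is the mean number $\kappa$ of laps per vehicle.

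Our results cover rings whose exit probabilities are at most $1/2$ and comparable to each other. For these, the change from transience to null recurrence takes place when $\kappa$ is of order $\log^{3/2}L$. If the exit probabilities depend on the cell but not on the vehicle type, it takes place at $\kappa=(1+o(1))\,\sigma_L^2/2$ as $L\to\infty$, where
\begin{equation}\label{eq:sigma}
 \sigma_L:=\frac1{\sqrt L}\;\E\max_{0\le t_1\le\dots\le t_L\le1}\;\sum_{k=1}^L B_k(t_k)
\end{equation}
and $B_1,\dots,B_L$ are independent standard Brownian motions. In that case we also determine, in the limit, which moments of the return time are finite.

\bigskip

At critical load the work in the system has no drift, so fluid models say nothing about recurrence. In two dimensions there are explicit criteria, both for reflected Brownian motion~\cite{Williams} and for reflected random walks~\cite{AIM,AFM}. They rest on the geometry of a planar wedge. The recurrence problem for open Jackson networks with critically loaded nodes has recently been studied by Popov~\cite{Popov}; the ring, with its priorities and vehicle types, lies outside that class. Walks without drift can be recurrent in any dimension if their covariance varies suitably with position~\cite{GMMW}. In the ring the limiting covariance is constant and the reflections are decisive. Earlier work on the ring concerns fixed loads below one~\cite{CKL}, or the flow equations above capacity~\cite{KS}. We know of no previous recurrence criterion for critical rings of arbitrary size.

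Our proof compares the total work with a Bessel process, in the manner of Lamperti~\cite{Lamperti}. The upward drift of the work is the rate at which cells idle while vehicles wait elsewhere, and the main task is to compute this rate. We bound it from both sides by one functional of the noise, a maximum over paths that wind around the ring and pay a toll for each winding. The upper bound is a stochastic version of the backward induction along the ring in~\cite{SKMB,TG}. The gain from one winding is governed by~\eqref{eq:sigma}, whose order follows from the matching theorem of Shor~\cite{Shor} and Leighton and Shor~\cite{LS}. The same geometric problem produces a factor $\log^{3/2}$ in the analysis of hash tables~\cite{BKK,BK}.

\bigskip

Road vehicles seldom complete a lap, and our results show that large critical rings of the class considered are then transient. Large values of $\kappa$ arise when a connection holds a slot of a communication ring for many revolutions. The slots then act as $L$ servers that scan the queues quickly compared with the duration of a service. The threshold says how quick the scan must be for the system to inherit the recurrence of a single pooled queue.

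\bigskip

Section~\ref{sec:model} describes the model and Section~\ref{sec:main} states the results. Section~\ref{sec:path} gives the pathwise bounds on the idle times, which Section~\ref{sec:proof} turns into a proof. Sections~\ref{sec:related} and~\ref{sec:conclusion} discuss related models and what remains open. The appendices contain the approximation arguments.

\emph{Notation.} Cell indices are read modulo $L$. For $x\in\R^L$ we write $|x|:=\sum_i|x_i|$ and $\nabla_ix:=x_i-x_{i-1}$, so that $\sum_i\nabla_ix=0$. The vector of ones is $e$, and $y^+:=\max(y,0)$.

\section{Model description}\label{sec:model}

We use the model of~\cite[Section~2]{SKMB}. There are $L\ge2$ cells, each with a queue. A cell is empty or holds one vehicle, whose \emph{type} is the index of the queue it came from. In each time step, one of the following happens at every cell~$i$.
\begin{description}
\item[Case 1:] cell $i$ and queue $i$ are empty. Then cell $i+1$ becomes empty, and we call cell $i$ \emph{idle}.
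\item[Case 2:] cell $i$ is empty and queue $i$ is not. Then one vehicle leaves the queue and appears in cell $i+1$.
\item[Case 3:] cell $i$ holds a vehicle of type $j$. With probability $q_{ij}$ it exits and cell $i+1$ becomes empty. Otherwise it advances to cell $i+1$.
\end{description}
In addition, a new vehicle joins queue $i$ with probability $p_i$. All random choices are independent. We write $Q_i(t)$ for the length of queue $i$ at time $t$.

\begin{definition}
Let $K\ge1$ and $q:=\max_{i,j}q_{ij}$. The ring is \emph{$K$-regular} if $0<q\le1/2$ and $q_{ij}\ge q/K$ for all $i,j$.
\end{definition}

All rings below are $K$-regular. We measure the influence of the vehicle type by
\[
 \chi:=\frac{\Lambda_+}{\Lambda_-}\in[1,K],\qquad\text{where}\quad
 \Lambda_+:=\sum_i\max_jq_{ij},\quad \Lambda_-:=\sum_i\min_jq_{ij}.
\]
Thus $\chi=1$ exactly when $q_{ij}$ does not depend on $j$.

If all $p_i<1$, the empty state can be reached from every state. We call the ring positive recurrent, null recurrent or transient according to the nature of the empty state. The return time to that state is denoted by $T_\varnothing$.

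\section{Recurrence threshold and main result}\label{sec:main}

\subsection{Critical arrival rates}

A vehicle of type $j$ occupies the cells $j+1,\dots,j+T_j$, where $\PP(T_j>k)=\prod_{l=1}^{k}(1-q_{j+l,j})$. We say that it \emph{uses} these cells, and also cell $j$ at the moment of entry. At every time, each cell is then either idle or used by exactly one vehicle. Let $V_{ij}$ be the number of times that the vehicle uses cell $i$, and set
\[
 m_{ij}:=\E V_{ij},\qquad b_{ij}:=m_{ij}-\1_{\{i=j\}},\qquad
 \kappa_j:=\frac1L\sum_im_{ij}=\frac{1+\E T_j}{L}.
\]
The number $\kappa_j$ is the mean number of laps of type $j$. With $M:=(m_{ij})$, the load of cell $i$ is $(Mp)_i$. By~\cite[Theorem~3.4]{SKMB}, the ring is positive recurrent if and only if $(Mp)_i<1$ for all $i$.

Let $d_{ij}:=q_{i-1,j}\,b_{i-1,j}$ be the probability that a vehicle of type $j$ exits from cell $i-1$. The matrix $D:=(d_{ij})$ has positive entries and its columns sum to one. Since a vehicle uses consecutive cells,
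\begin{equation}\label{eq:V}
 V_{ij}-V_{i-1,j}=\1_{\{i=j\}}-\1_{\{i\equiv j+T_j+1\}},\qquad |V_{ij}-V_{i'j}|\le1.
\end{equation}
Taking expectations gives, for all $x\in\R^L$,
\begin{equation}\label{eq:M}
 \nabla_i(Mx)=x_i-(Dx)_i,\qquad |m_{ij}-m_{i'j}|\le1,\qquad |m_{ij}-\kappa_j|\le1.
\end{equation}

\begin{lemma}\label{lem:p}
There is a unique $p$ with $Mp=e$. It satisfies $Dp=p$ and $\sum_jp_j\kappa_j=1$. With $\lambda:=\sum_jp_j$ and $\kappa:=1/\lambda$, we have
\begin{equation}\label{eq:basic}
 \frac q{2K}\le p_j\le q,\qquad \lambda\le\Lambda_+\le qL\le2K\lambda,\qquad
 \frac{\kappa}{2K}\le\kappa_j\le2K\kappa.
\end{equation}
\end{lemma}

\begin{proof}
By~\eqref{eq:M}, $Mp=e$ holds if and only if $Dp=p$ and $\sum_jp_j\kappa_j=1$. The Perron--Frobenius theorem gives a unique solution, which is positive. Now $p_{i+1}=\sum_jq_{ij}b_{ij}p_j$ and $\sum_jb_{ij}p_j=1-p_i$. Hence $p_{i+1}\le\max_jq_{ij}\le1/2$ for all $i$, and then $p_{i+1}\ge q/(2K)$. This proves the first two parts of~\eqref{eq:basic}. The third follows from $1/q\le1+\E T_j\le2K/q$.
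\end{proof}

From now on $p$ is this vector, and we call the ring \emph{critical}. Note that $\kappa=\sum_j(p_j/\lambda)\kappa_j$ is the mean number of laps of an arriving vehicle.

\subsection{Condition for recurrence}

The threshold is expressed through the numbers~\eqref{eq:sigma}. Their order is derived from the up-right matching theorem in Appendix~\ref{app:stair}.

\begin{proposition}\label{prop:sigma}
For $L\ge2$, the ratio $\sigma_L/\log^{3/4}L$ lies between two positive absolute constants.
\end{proposition}

\begin{theorem}[Main result]\label{thm:main}
For every $K\ge1$ and $\varepsilon\in(0,1)$ there is a constant $C$ such that every critical $K$-regular ring, with any number $L\ge2$ of cells, is
\begin{enumerate}
\item[(a)] null recurrent if $\kappa\ge(1+\varepsilon)\,\chi\,\sigma_L^2/2+C$;
\item[(b)] transient if $\kappa\le(1-\varepsilon)\,\chi^{-1}\sigma_L^2/2-C$, and also if $\kappa\le1/C$.
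\end{enumerate}
\end{theorem}

When $\chi=1$, the two bounds match to first order as $L\to\infty$. For general $\chi$, Proposition~\ref{prop:sigma} gives the following, where bounded values of $L$ are covered by the last clause of~(b).

\begin{corollary}\label{cor:log}
There are $c,C>0$, depending only on $K$, such that a critical $K$-regular ring is null recurrent if $\kappa\ge C\log^{3/2}L$ and transient if $\kappa\le c\log^{3/2}L$.
\end{corollary}

Our second theorem describes how recurrence weakens as the threshold is approached.

\begin{theorem}[Return time]\label{thm:moments}
Fix $K$ and consider a sequence of critical $K$-regular rings with $\chi=1$, $L\to\infty$ and $\sigma_L^2/(2\kappa)\to\theta\in[0,1)$. Then
\[
 \sup\{s\ge0:\E T_\varnothing^{\,s}<\infty\}\longrightarrow\frac{1-\theta}2 .
\]
\end{theorem}

For example, if $q_{ij}=q$ for all $i,j$, then $p_i=q/(1+q)$ and $\kappa=(1+q)/(qL)$. For each $L$, this ring is null recurrent once $q$ is small enough. For each $q\le1/2$, it is transient once $L$ is large enough. The transition occurs at $q=(2+o(1))/(L\sigma_L^2)$.

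Here is a heuristic explanation for $\chi=1$ and large $\kappa$. If the work per cell is $Z$, about $\lambda Z$ vehicles are waiting. In a time interval of length $\ell$, fluctuations of arrivals and exits produce about $\sigma_L\sqrt{2\lambda\ell}$ free slots that the new arrivals cannot absorb within one circuit. The waiting vehicles absorb $\lambda Z$ of them. Cells therefore idle at rate
\[
 \max_{\ell>0}\frac{\sigma_L\sqrt{2\lambda\ell}-\lambda Z}{\ell}=\frac{\sigma_L^2}{2Z}.
\]
This is the drift of $Z$, whose variance per step is about $2\kappa$. So $Z$ should resemble a Bessel process of dimension $1+\sigma_L^2/(2\kappa)$, and the threshold is where this dimension equals two.

\section{Last-passage formulation}\label{sec:path}

Let $R(t):=MQ(t)$, so that $R_i(t)$ is the expected work for cell $i$ that is waiting in the queues. Let $I_i(t)$ count the times in $\{1,\dots,t\}$ at which cell $i$ is idle. We define the \emph{noise} $X$ by
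\begin{equation}\label{eq:X}
 R(t)=R(0)+X(t)+I(t),
\end{equation}
and extend all processes to real times by linear interpolation. We also set
\[
 Z:=\frac1L\sum_iR_i=\sum_j\kappa_jQ_j,\qquad \bar I:=\frac1L\sum_iI_i,\qquad F:=DQ.
\]
By~\eqref{eq:M} and~\eqref{eq:X},
\begin{equation}\label{eq:balance}
 I_i(t)-I_{i-1}(t)=Q_i(t)-F_i(t)-\nabla_iX(t)-\nabla_iR(0).
\end{equation}
From~\eqref{eq:basic} we get $|Q|\le2K\lambda Z$. Since $F_{i+1}=\sum_jq_{ij}b_{ij}Q_j$ and $|b_{ij}-\kappa_j|\le2$, it follows that
\begin{equation}\label{eq:F}
 (1-4K\lambda)\,Z\min_jq_{ij}\;\le\;F_{i+1}\;\le\;(1+4K\lambda)\,Z\max_jq_{ij}.
\end{equation}

For a continuous path $x$ in $\R^L$ and a compact time interval $J$, define the gain of one winding from cell $i$ by
\[
 \Psi_i(x,J):=\max\Bigl\{-\sum_{k=1}^L\nabla_{i+k}\,x(t_k)\;:\;t_1\le\dots\le t_L\text{ in }J\Bigr\}.
\]
It increases with $J$ and vanishes when $J$ is a point. For a toll $c>0$, put
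\[
 \Phi_{i,c}(x,t):=\sup\sum_{J}\bigl(\Psi_i(x,J)-c\bigr).
\]
The supremum is over all finite, possibly empty, families of intervals $J\subset[0,t]$ with disjoint interiors.

The map $x\mapsto\Phi_{i,c}(x,t)$ is continuous in the uniform norm. Indeed, $\Psi_i(x,J)$ is at most the sum of the oscillations of the $\nabla_kx$ on $J$. So for all paths near a given one, only intervals longer than some fixed positive length can contribute a positive term. The number of such terms is bounded, and each is Lipschitz in $x$.

\begin{lemma}\label{lem:path}
Let $t$ be a positive integer, $i$ a cell and $c>0$.
\begin{enumerate}
\item[(a)] If $c\ge\sum_k\max_{s\le t}F_k(s)$, then $I_i(t)\ge\Phi_{i,c}(X,t)$.
\item[(b)] If $c\le\sum_k\min_{s\le t}F_k(s)$, then $I_i(t)\le\Phi_{i,c}(X,t)+c+|Q(0)|$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take $t_1\le\dots\le t_L$ in $J=[s,s']$. Apply~\eqref{eq:balance} to cell $i+k$ at time $t_k$ and sum over $k$. The terms $\nabla_{i+k}R(0)$ cancel, and $Q\ge0$. As the idle times are non-decreasing,
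\[
 -\sum_{k=1}^L\nabla_{i+k}X(t_k)-c\le\sum_{k=1}^L\bigl(I_{i+k}(t_k)-I_{i+k-1}(t_k)\bigr)\le I_i(t_L)-I_i(t_1).
\]
Hence $\Psi_i(X,J)-c\le I_i(s')-I_i(s)$. Now sum over the family of intervals.

(b) Put $s_{-1}:=t$. For $k=0,1,\dots$, stop if $I_{i-k}(s_{k-1})=0$. Otherwise let $s_k$ be the last time in $\{1,\dots,s_{k-1}\}$ at which cell $i-k$ is idle. Then $Q_{i-k}(s_k)=0$ and $I_{i-k}(s_k)=I_{i-k}(s_{k-1})$. If $L$ successive $s_k$ were equal, all queues would be empty at that time, which is excluded by $c>0$. So the procedure stops, say at $k=n$. Repeated use of~\eqref{eq:balance} gives
\[
 I_i(t)=\sum_{k=0}^{n-1}\bigl(-\nabla_{i-k}X(s_k)-F_{i-k}(s_k)\bigr)+R_{i-n}(0)-R_i(0).
\]
The last difference is at most $|Q(0)|$ by~\eqref{eq:M}. Split the sum into blocks of $L$ successive terms. A complete block is at most $\Psi_i(X,J)-c$, where $J$ is the interval spanned by its times. If the last block is incomplete, we assign time $0$ to its missing cells. As $X(0)=0$ and $F\ge0$, that block is at most $\Psi_i(X,J)$. The intervals of different blocks have disjoint interiors, and (b) follows.
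\end{proof}

\section{Proof of the main result}\label{sec:proof}

We first replace the noise by a Brownian motion. We then reduce the theorems to bounds on the idle time, and finally obtain these bounds from Lemma~\ref{lem:path}.

We use two standard Gaussian tools~\cite{AT,BLM}. The first is concentration. An $s$-Lipschitz function of a standard Gaussian vector has variance at most $s^2$, and after centering it is sub-Gaussian with parameter $s$. The same holds for the maximum of a continuous centered Gaussian process on a compact set whose variances are at most $s^2$. In particular, the fourth central moment is at most $16s^4$. The second is the Sudakov--Fernique inequality: if the increments of one such process have variances no larger than those of another, then its expected maximum is no larger.

\subsection{The diffusion approximation}

Let $V_j$ be the vector $(V_{ij})_i$, and let $\alpha_j$ be a Bernoulli variable with mean $p_j$, all independent. Let $\Gamma$ be the covariance matrix of $\sum_j\alpha_jV_j$, and $W$ a driftless Brownian motion with covariance $\Gamma$. Then $L^{-1}\sum_iW_i$ has variance $v:=L^{-2}e^\top\Gamma e>0$ per unit time.

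Fix $\delta\in(0,1/100]$ and $u>0$, and put $h:=u/v$. For an initial state with $Z(0)=z$, define
\[
 \tau:=\min\Bigl(\lfloor hz^2\rfloor,\ \inf\{t\in\mathbb N:|Z(t)-z|\ge\delta z\}\Bigr).
\]
We say that there is an \emph{escape} if $|Z(\tau)-z|\ge\delta z$. Limits as $z\to\infty$ are always taken for a fixed ring, along an arbitrary sequence of initial states. Because $Z$ has bounded jumps, $|Z(t)-z|\le2\delta z$ for all $t\le\tau$ when $z$ is large. The next lemma is proved in Appendix~\ref{app:donsker}.

\begin{lemma}\label{lem:donsker}
The path $X^z(s):=X(z^2s)/z$, $0\le s\le\tau/z^2$, can be extended to a random continuous path on $[0,h]$ so that $X^z$ converges weakly to $W$, in the uniform norm, as $z\to\infty$.
\end{lemma}

\begin{lemma}\label{lem:cov}
The diagonal entries of $\Gamma$ are at least $1/(8K)$, and its eigenvalues are at most $8K^2L\kappa$. Hence $v\le8K^2\kappa$. Moreover,
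\begin{equation}\label{eq:v}
 2\kappa-5\le v\le 2/\Lambda_-+5+\lambda.
\end{equation}
\end{lemma}

\begin{proof}
The number $m_{ij}$ is the sum of $\PP(T_j\ge k)$ over all $k\ge0$ with $j+k\equiv i$. Therefore
\[
 \Gamma_{ii}\ge\sum_jp_j(1-p_j)m_{ij}^2\ge\frac q{4K}\sum_{k\ge0}(1-q)^{2k}\ge\frac1{8K}.
\]
As a quadratic form, $\Gamma$ is bounded by $\sum_jp_j\E V_jV_j^\top$, which has non-negative entries. Each $T_j$ is stochastically dominated by a geometric variable $T$ with mean $K/q$. So the $i$th row sum of this matrix is
\[
 \sum_{k\ge0}p_{i-k}\,\E\bigl[(1+T_{i-k})\1_{\{T_{i-k}\ge k\}}\bigr]\le q\,\E(1+T)^2\le\frac{8K^2}q\le8K^2L\kappa,
\]
which bounds the eigenvalues.

Next, $v=\sum_jp_j\bigl((1-p_j)\kappa_j^2+\Var(T_j/L)\bigr)$. Write $T_j=LG_j+T_j'$ with $1\le T_j'\le L$. Then $G_j$ and $T_j'$ are independent, and $\PP(G_j\ge k)=r_j^k$ with $r_j=\prod_i(1-q_{ij})\le \exp(-\Lambda_-)$. The mean $g_j$ of $G_j$ satisfies $g_j\le1/\Lambda_-$ and $g_j\le\kappa_j\le g_j+2$, and $\Var G_j=g_j^2+g_j$. Thus
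\[
 \kappa_j^2-4\kappa_j\le\Var(T_j/L)\le\kappa_j^2+\kappa_j+1 .
\]
Using $\sum_jp_j\kappa_j=1$, we find $2\sum_jp_j\kappa_j^2-5\le v\le2\max_j\kappa_j+1+\lambda$. Finally, $\sum_jp_j\kappa_j^2\ge1/\lambda$ by the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:gain}
There is a constant $C_0$, depending only on $K$, such that for every cell $i$ and every interval $J$ of length $\ell>0$,
\[
 \sqrt{1-q}\,\bigl(\sigma_L-C_0\sqrt{1+\lambda}\bigr)\le\frac{\E\Psi_i(W,J)}{\sqrt{2\lambda\ell}}\le\sigma_L+C_0 .
\]
The variance of $\Psi_i(W,J)$ is at most $2\lambda\ell$, and its fourth central moment is at most $64\lambda^2\ell^2$.
\end{lemma}

\begin{proof}
Adding a constant vector to a path does not change $\Psi_i$. By scaling and relabeling, we may thus take $J=[0,1]$ and $i=L$.

For a set $S$ of cells, let $p(S):=\sum_{k\in S}p_k$ and $\zeta_j:=\1_S(j)-\1_S(j+T_j+1)$. By~\eqref{eq:V}, the variance $\omega(S)$ of $\sum_{k\in S}\nabla_kW(1)$ equals $\sum_j\Var(\alpha_j\zeta_j)$. This lies between $1-q$ and $1$ times
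\[
 \sum_jp_j\E\zeta_j^2=2p(S)-2\sum_{k,j\in S}d_{kj}p_j ,
\]
where we used $Dp=p$. By~\eqref{eq:M} and~\eqref{eq:basic}, $d_{kj}\le q(\kappa_j+1)\le Ap_k/2$ with $A:=4K(2K\kappa+1)$. Hence
\begin{equation}\label{eq:omega}
 \omega(S)\le2p(S)\le\frac{\omega(S)}{1-q}+A\,p(S)^2 .
\end{equation}

Let $B_0,\dots,B_L$ be standard Brownian motions, independent of each other and of $W$. Consider the following Gaussian processes, indexed by $0\le t_1\le\dots\le t_L\le1$:
\[
 Y_1:=-\sum_k\nabla_kW(t_k),\qquad Y_2:=\sum_k\sqrt{2p_k}\,B_k(t_k),\qquad Y_3:=\sum_kp_kB_0(t_k).
\]
For two indices $(t_k)$ and $(t_k')$, the sets $\{k:t_k>s\}$ and $\{k:t_k'>s\}$ are nested. Let $S_s$ be their symmetric difference. The corresponding increments of $Y_1,Y_2,Y_3$ have variances $\int_0^1\omega(S_s)\,ds$, $\int_0^12p(S_s)\,ds$ and $\int_0^1p(S_s)^2\,ds$. So~\eqref{eq:omega} and the Sudakov--Fernique inequality give
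\[
 \E\max Y_1\le\E\max Y_2\le(1-q)^{-1/2}\,\E\max Y_1+\sqrt A\;\E\max Y_3 .
\]
Here $\E\max Y_3\le\lambda$ and $A\lambda\le8K^2(1+\lambda)$. The weights $p_k/\lambda$ are at most $2K/L$, so by Lemma~\ref{lem:weights}, $\E\max Y_2/\sqrt{2\lambda}$ differs from $\sigma_L$ by at most a constant depending on $K$. This proves the bounds on the mean. The variances of $Y_1$ are at most $2\lambda$ by~\eqref{eq:omega}, and concentration gives the rest.
\end{proof}

\subsection{A drift criterion}

For $\theta\ge0$ we introduce two properties of a ring, which bound its idle time from above and from below:
\begin{align*}
 \Up(\theta):&\qquad\limsup_{z\to\infty}\PP\bigl(\bar I(\tau)>\theta uz/2\bigr)\le u^2,\\
 \Low(\theta):&\qquad\limsup_{z\to\infty}\PP\bigl(\text{no escape and }\bar I(\tau)<\theta uz/2\bigr)\le u^2 .
\end{align*}
The next lemma applies the power-function method of~\cite{AIM,Lamperti} with state-dependent time steps, as in~\cite{MT}. It is important that $u$ does not depend on the ring.

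\begin{lemma}\label{lem:drift}
For every $\delta\in(0,1/100]$ there is $u\in(0,\delta/2)$, depending only on $\delta$, such that the following hold.
\begin{enumerate}
\item[(a)] If $\Up(\theta)$ holds with $\theta\le1-2\delta$, then the ring is null recurrent and $\E T_\varnothing^{(1-\theta-\delta)/2}<\infty$.
\item[(b)] If $\Low(1+2\delta)$ holds, then the ring is transient.
\item[(c)] If $\Up(1-2\delta)$ holds and $\Low(\theta)$ holds with $\theta\le1$, then $\E T_\varnothing^{(1-\theta+\delta)/2}=\infty$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\beta^z:=L^{-1}\sum_iX_i^z$. It converges to a Brownian motion whose variance at time $h$ is $u$. Take $u$ so small that the modulus of this Brownian motion reaches $\delta/2$ on $[0,h]$ with probability at most $u^2$. For $\theta\in[0,2]$, we compare
\[
 \xi:=\frac{Z(\tau)}z=1+\beta^z(\tau/z^2)+\frac{\bar I(\tau)}z
 \qquad\text{and}\qquad
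 \xi':=1+\beta^z\bigl(\lfloor hz^2\rfloor/z^2\bigr)+\frac{\theta u}2 .
\]
Suppose that $\max|\beta^z|<\delta/2$. If $\bar I(\tau)\le\theta uz/2$, then there is no escape and $\xi\le\xi'$. If there is an escape, then it is upward and $\xi\ge1+\delta\ge\xi'$. If there is no escape and $\bar I(\tau)\ge\theta uz/2$, then again $\xi\ge\xi'$. So, outside an event whose probability has upper limit at most $2u^2$, $\Up(\theta)$ gives $\xi\le\xi'$ and $\Low(\theta)$ gives $\xi\ge\xi'$.

For $|\gamma|\le2$, let $\phi(y):=y^\gamma$ on $[1/2,3/2]$, continued by constants on both sides. Then $\phi$ is bounded and monotone, and $\phi(\xi)=\xi^\gamma$ for large $z$. With $g$ standard normal, Taylor's formula gives
\[
 \lim_{z\to\infty}\E\phi(\xi')=\E\phi\bigl(1+\sqrt u\,g+\theta u/2\bigr)=1+\frac{\gamma u}2(\theta+\gamma-1)+O(u^{3/2}),
\]
with an absolute implied constant. We take $\gamma=1-\theta-\delta$ in case~(a), $\gamma=-\delta$ and $\theta=1+2\delta$ in case~(b), and $\gamma=1-\theta+\delta$ in case~(c). Then $\gamma(\theta+\gamma-1)$ is at most $-\delta^2$ in the first two cases and at least $\delta^2$ in the third. Choose $u$ small in terms of $\delta$. There are then $r<1$ and $z_*$ such that, from every state with $z>z_*$,
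\[
 \E\xi^\gamma\le r\quad\text{in cases (a) and (b)},\qquad \E\xi^\gamma\ge1\quad\text{in case (c)}.
\]

Now restart the construction at time $\tau$, and repeat. Let $z_0,z_1,\dots$ be the values of $Z$ at the start of the successive stages, and let $\nu$ be the first $k$ with $z_k\le z_*$. The ring is not empty during any stage $k<\nu$. The set $\mathcal F$ of states with $Z\le z_*$ is finite. Since a critical ring is not positive recurrent~\cite[Theorem~3.4]{SKMB}, states with arbitrarily large $Z$ can be reached from the empty state.

(a) We have $\E[z_k^\gamma\1_{\{k<\nu\}}]\le r^kz_0^\gamma$, so $\nu<\infty$ almost surely. The time to reach $\mathcal F$ is at most $h\sum_{k<\nu}z_k^2$. Its moment of order $\gamma/2$ is finite, because $y\mapsto y^{\gamma/2}$ is subadditive. The return time $T_\varnothing$ is a sum of durations of excursions from $\mathcal F$. Their number has finite mean, and their conditional moments of order $\gamma/2$ are bounded. Subadditivity again gives $\E T_\varnothing^{\gamma/2}<\infty$. So the ring is recurrent, and therefore null recurrent.

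(b) The sequence $z_k^{-\delta}$, stopped at $\nu$, is a positive supermartingale. Hence $\PP(\nu<\infty)\le(z_*/z_0)^\delta<1$ if $z_0>z_*$.

(c) Enlarge $z_*$ so that the proof of (a) also applies, which makes $\nu$ finite. Fix a state with $z_0\ge2z_*$ that can be reached from the empty state. Let $y>z_0$, and let $P_y$ be the probability that $z_k\ge y$ for some $k<\nu$. Optional stopping gives $z_0^\gamma\le z_*^\gamma+(2y)^\gamma P_y$. For large $y$, a stage started above $y$ has no escape with probability at least $1/2$, by $\Up(1-2\delta)$ and the first paragraph. It then lasts at least $\lfloor hy^2\rfloor$ steps. So $\PP(T_\varnothing\ge\lfloor hy^2\rfloor)$ is at least a positive multiple of $y^{-\gamma}$ for large $y$, and $\E T_\varnothing^{\gamma/2}=\infty$.
\end{proof}

\subsection{Estimates for the idle time}

\begin{proposition}\label{prop:idle}
Let $\delta$ and $u$ be as in Lemma~\ref{lem:drift}. There are positive constants $\kappa_0$ and $C_1$, depending only on $K$ and $\delta$, with the following properties.
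\begin{enumerate}
\item[(a)] If $\kappa\ge C_1$, then $\Up(\theta)$ holds for $\theta=(1+10\delta)\,\chi\,(\sigma_L+C_1)^2/(2\kappa)+\delta$.
\item[(b)] If $\kappa\le\kappa_0$, then $\Low(\theta)$ holds for every $\theta$.
\item[(c)] If $\kappa\ge\kappa_0$ and $L\ge C_1$, then $\Low(\theta)$ holds for $\theta=(1-5\delta)\,\sigma_L^2/(2\chi\kappa+C_1)$.
\end{enumerate}
\end{proposition}

\begin{proof}
In this proof $C$ denotes constants that depend only on $K$ and $\delta$. The constant $C_1$ is chosen last, and sufficiently large.

(a) Put
\[
 s:=\sigma_L+C_1,\qquad c:=(1-3\delta)\frac\lambda\chi,\qquad a:=(1+\delta)^3\frac{s^2\lambda}{2c}.
\]
We may assume that $4K\lambda\le\delta$, and~\eqref{eq:basic} gives $\Lambda_-\ge\lambda/\chi$. By~\eqref{eq:F}, the hypothesis of Lemma~\ref{lem:path}(b) then holds up to time $\tau$ with toll $cz$, for large $z$. Thus
\begin{equation}\label{eq:upper}
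 \frac{\bar I(\tau)}z\le\frac1L\sum_i\Phi_{i,c}(X^z,h)+(1+2K)\lambda .
\end{equation}

We now bound $\Phi_{i,c}(W,h)$, writing $\Psi(J)$ for $\Psi_i(W,J)$. For $r\ge0$, let $\ell_r:=2^{-r}h$. If $J\subset[0,h]$ has length $\ell\in(\ell_r/2,\ell_r]$, let $\hat J$ be the smallest interval containing $J$ whose endpoints are multiples of $\ell_r/\lceil4/\delta\rceil$. Its length is at most $(1+\delta)\ell$. The collection $\mathcal J_r$ of all intervals $\hat J$ that can arise has at most $Ch/\ell_r$ members. For a given $r$, intervals with disjoint interiors yield different members.

Lemma~\ref{lem:gain} and the inequality of arithmetic and geometric means give
\[
 \E\Psi(\hat J)\le s\sqrt{2\lambda(1+\delta)\ell}=\frac{2\sqrt{ac\ell}}{1+\delta}\le\frac{c+a\ell}{1+\delta}.
\]
Therefore $\Psi(J)-c\le a\ell+\Psi(\hat J)-\E\Psi(\hat J)-\frac\delta4(c+a\ell_r)$. Summing over a family of intervals, we obtain
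\[
 \Phi_{i,c}(W,h)\le ah+E_i,\qquad
 E_i:=\sum_{r\ge0}\sum_{\hat J\in\mathcal J_r}\Bigl(\Psi(\hat J)-\E\Psi(\hat J)-\frac\delta4(c+a\ell_r)\Bigr)^+ .
\]
Since $(x-y)^+\le x^4/y^3$ for $y>0$, the fourth-moment bound of Lemma~\ref{lem:gain} yields
\[
 \E E_i\le Ch\lambda^2\sum_{r\ge0}\frac{\ell_r}{(c+a\ell_r)^3}\le\frac{Ch\lambda^2}{ac^2}\le\frac{C\,ah}{s^4}.
\]
The middle step follows by splitting the sum at $\ell_r=c/a$. By Markov's inequality, $L^{-1}\sum_i\Phi_{i,c}(W,h)\ge(1+\delta)ah$ has probability at most $u^2$ when $C_1$ is large. Lemma~\ref{lem:donsker} and the continuity of $\Phi_{i,c}$ give the same bound for $X^z$ as $z\to\infty$.

For large $C_1$ we also have $(1+2K)\lambda\le\delta u/2$ and, by~\eqref{eq:v}, $v\ge2(1-\delta)\kappa$. Hence
\[
 (1+\delta)ah=\frac u2\cdot\frac{(1+\delta)^4\chi s^2}{(1-3\delta)v}\le\frac u2\,(1+10\delta)\frac{\chi s^2}{2\kappa},
\]
and (a) follows from~\eqref{eq:upper}.

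(b) By~\eqref{eq:X}, $R_i\ge X_i^+$, so $Z\ge L^{-1}\sum_iX_i^+$. Put $H:=L^{-1}\sum_iW_i(h)^+$. By Lemma~\ref{lem:donsker}, the probability of no escape has upper limit at most $\PP(H\le2)$. Lemma~\ref{lem:cov} gives $(\E H)^2\ge h/(16\pi K)$ and $h\ge u/(8K^2\kappa)$. As $H$ is an $L^{-1/2}$-Lipschitz function of $W(h)$, it also gives $\Var H\le8K^2\kappa h$. If $\kappa_0$ is small enough, then $\E H\ge4$, and Chebyshev's inequality shows that $\PP(H\le2)\le C\kappa\le u^2$.

(c) Now $\lambda\le1/\kappa_0\le C$, and hence $q\le C/L$. Put
\[
 s:=(1-\delta)\sigma_L,\qquad c:=(1+\delta)(1+4K\lambda)\Lambda_+,\qquad \ell:=\frac{2c^2}{s^2\lambda},
\]
so that $s\sqrt{2\lambda\ell}=2c$. Recall that $\sigma_L\to\infty$. For large $C_1$, Lemma~\ref{lem:gain} shows that on intervals $J$ of length $\ell$, the variable $\Psi_i(W,J)$ has mean at least $2c$ and variance at most $4c^2/s^2$. Since $c\le C\lambda$ and $v\le C/\lambda$,
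\[
 \frac h\ell=\frac{us^2\lambda}{2c^2v}\ge\frac{s^2}C\ge\frac1\delta .
\]
So $n:=\lceil h/\ell\rceil-1$ satisfies $(1-\delta)h\le n\ell<h$. Define
\[
 H(x):=\frac1L\sum_i\sum_{k=1}^n\Bigl(\Psi_i\bigl(x,[(k-1)\ell,k\ell]\bigr)-c\Bigr).
\]
If $z$ is large and there is no escape, then~\eqref{eq:F} and Lemma~\ref{lem:path}(a) give $\bar I(\tau)/z\ge H(X^z)$. For $x=W$ and fixed $i$, the terms with different $k$ are independent. So $H(W)$ has mean at least $nc$ and standard deviation at most $2c\sqrt n/s$, and
\[
 \PP\bigl(H(W)\le(1-\delta)nc\bigr)\le\frac4{\delta^2s^2n}\le u^2 .
\]
By Lemma~\ref{lem:donsker}, $\Low(\theta)$ holds whenever $\theta u/2\le(1-\delta)^2ch/\ell$, that is, whenever
\[
 \theta\le(1-\delta)^4\frac{\sigma_L^2}{cv\kappa}.
\]
Finally, \eqref{eq:v} and $\Lambda_+\kappa\le2K$ give
\[
 cv\kappa\le(1+\delta)(1+4K\lambda)\bigl(2\chi\kappa+2K(5+\lambda)\bigr)\le(1+\delta)(2\chi\kappa+C),
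\]
and $(1-\delta)^4/(1+\delta)\ge1-5\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\delta:=\varepsilon/100$. We have $(\sigma_L+C_1)^2\le(1+\delta)\sigma_L^2+(1+1/\delta)C_1^2$ and $\chi\le K$. If $C$ is large, the hypothesis of~(a) therefore implies that $\kappa\ge C_1$ and that the value of $\theta$ in Proposition~\ref{prop:idle}(a) is at most $1-2\delta$. The ring is null recurrent by Lemma~\ref{lem:drift}(a).

For (b), by Lemma~\ref{lem:drift}(b) it suffices to verify $\Low(1+2\delta)$. Take $C\ge\max(C_1,1/\kappa_0)$. If $\kappa\le\kappa_0$, Proposition~\ref{prop:idle}(b) applies; this covers the case $\kappa\le1/C$. Otherwise the hypothesis gives $2\chi\kappa+C_1\le(1-\varepsilon)\sigma_L^2$. Since $\sigma_L^2\le L$, we have $L\ge C_1$. So Proposition~\ref{prop:idle}(c) applies, with $\theta\ge(1-5\delta)/(1-\varepsilon)\ge1+2\delta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moments}]
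Fix $\delta\le1/100$ with $\theta+14\delta\le1$. Along the sequence, $\sigma_L\to\infty$ and $\kappa\to\infty$. By Proposition~\ref{prop:idle}, all but finitely many of the rings satisfy $\Up(\theta+12\delta)$ and $\Low((\theta-6\delta)^+)$. By Lemma~\ref{lem:drift}(a) and~(c), the supremum in the theorem then lies between $(1-\theta-13\delta)/2$ and $(1-\theta+7\delta)/2$. Now let $\delta\to0$.
\end{proof}

\section{Related models}\label{sec:related}

\subsection{The original roundabout model}

In~\cite{SBKM}, a vehicle may enter the ring in the step in which it arrives. By~\cite[Proposition~6.1]{SKMB}, that model can be coupled to ours so that the cells always agree and corresponding queues differ by at most one. In both models the empty state can be reached from everywhere, so transience means that the total queue length tends to infinity almost surely. Theorem~\ref{thm:main} and Corollary~\ref{cor:log} therefore hold for that model too.

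\subsection{Tandem queues and hash tables}

Equation~\eqref{eq:balance} describes free slots that pass through queues in series. Last-passage formulas for such systems are classical; see~\cite{GW}. Closing the line into a ring introduces the windings and their toll. For $L=2$, the functional $\Phi_{i,c}$ is a one-sided truncated variation, whose connection with reflection in an interval is known~\cite{LG}.

Seen from a frame that rotates with the slots, a waiting vehicle scans successive slots until it finds a free one, as a key does in linear probing. Bender, Kuszmaul and Kuszmaul~\cite{BKK} related linear probing with deletions to the largest surplus of points under a monotone path. Braverman and Kuszmaul~\cite{BK} used this to obtain amortized insertion times of order $x\log^{3/2}x$ at load $1-1/x$, for periodically rebuilt tables. Their optimization over lengths parallels the one at the end of Section~\ref{sec:main}. There it determines a cost below capacity, whereas here it determines the effective dimension of a critical Markov chain.

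\section{Concluding remarks}\label{sec:conclusion}

For $K$-regular rings in which every cell has load one, we have shown that about $\log^{3/2}L$ laps per vehicle separate transience from recurrence. This does not classify the whole boundary of the stability region, since we have not treated points at which only some cells are critical. Regularity also excludes rings in which some cells have no exit.

Some questions remain at the corner itself. When exits depend on the type, the two bounds of Theorem~\ref{thm:main} differ by a factor $\chi^2$. Closing this gap appears to require knowing how the waiting vehicles are spread over the types. When $\chi=1$, a window of relative width $o(1)$ around the threshold is undecided, and we have not shown that a ring of fixed size has a single transition. Finally, our argument gives the order of $\sigma_L$ but not a leading constant.

\begin{thebibliography}{99}\small

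\bibitem{AT} R.~J. Adler and J.~E. Taylor. \emph{Random Fields and Geometry}. Springer, 2007.

\bibitem{AIM} S.~Aspandiiarov, R.~Iasnogorodski and M.~Menshikov. Passage-time moments for nonnegative stochastic processes and an application to reflected random walks in a quadrant. \emph{Ann. Probab.}, 24, 1996.

\bibitem{AFM} I.~M. Asymont, G.~Fayolle and M.~V. Menshikov. Random walks in a quarter plane with zero drifts: transience and recurrence. \emph{J. Appl. Probab.}, 32, 1995.

\bibitem{BKK} M.~A. Bender, B.~C. Kuszmaul and W.~Kuszmaul. Linear probing revisited: tombstones mark the death of primary clustering. In \emph{Proc. FOCS}, 2021. arXiv:2107.01250.

\bibitem{BLM} S.~Boucheron, G.~Lugosi and P.~Massart. \emph{Concentration Inequalities}. Oxford University Press, 2013.

\bibitem{BK} M.~Braverman and W.~Kuszmaul. Tight analyses of ordered and unordered linear probing. In \emph{Proc. FOCS}, 2024. arXiv:2501.11582.

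\bibitem{CKL} E.~G. Coffman, Jr., N.~Kahale and F.~T. Leighton. Processor-ring communication: a tight asymptotic bound on packet waiting times. \emph{SIAM J. Comput.}, 27, 1998.

\bibitem{GMMW} N.~Georgiou, M.~V. Menshikov, A.~Mijatovi\'c and A.~R. Wade. Anomalous recurrence properties of many-dimensional zero-drift random walks. \emph{Adv. Appl. Probab.}, 48(A), 2016.

\bibitem{GW} P.~W. Glynn and W.~Whitt. Departures from many queues in series. \emph{Ann. Appl. Probab.}, 1, 1991.

\bibitem{KS} W.~Kager and P.~J. Storm. On the class of matrices with rows that weakly decrease cyclicly from the diagonal. arXiv:2212.01788, 2022.

\bibitem{KMT} J.~Koml\'os, P.~Major and G.~Tusn\'ady. An approximation of partial sums of independent RV's, and the sample DF, I and II. \emph{Z. Wahrsch. Verw. Gebiete}, 32, 1975, and 34, 1976.

\bibitem{Lamperti} J.~Lamperti. Criteria for the recurrence or transience of stochastic process I. \emph{J. Math. Anal. Appl.}, 1, 1960.

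\bibitem{LS} T.~Leighton and P.~Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. \emph{Combinatorica}, 9, 1989.

\bibitem{LG} R.~M. {\L}ochowski and R.~Ghomrasni. The play operator, the truncated variation and the generalisation of the Jordan decomposition. \emph{Math. Methods Appl. Sci.}, 38, 2015.

\bibitem{MT} S.~P. Meyn and R.~L. Tweedie. State-dependent criteria for convergence of Markov chains. \emph{Ann. Appl. Probab.}, 4, 1994.

\bibitem{Popov} S.~Popov. Recurrence and transience of open Jackson networks with balanced nodes. arXiv:2609.31183, 2026.

\bibitem{Shor} P.~W. Shor. The average-case analysis of some on-line algorithms for bin packing. \emph{Combinatorica}, 6, 1986.

\bibitem{SBKM} P.~J. Storm, S.~Bhulai, W.~Kager and M.~Mandjes. A roundabout model with on-ramp queues: exact results and scaling approximations. \emph{Phys. Rev. E}, 101, 2020. arXiv:1906.02978.

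\bibitem{SKMB} P.~J. Storm, W.~Kager, M.~Mandjes and S.~Borst. Stability of a stochastic ring network. arXiv:2206.07006, 2022.

\bibitem{TG} L.~Tassiulas and L.~Georgiadis. Any work-conserving policy stabilizes the ring with spatial re-use. \emph{IEEE/ACM Trans. Netw.}, 4, 1996.

\bibitem{Williams} R.~J. Williams. Recurrence classification and invariant measure for reflected Brownian motion in a wedge. \emph{Ann. Probab.}, 13, 1985.

\end{thebibliography}

\appendix

\section{Convergence of the noise}\label{app:donsker}

\begin{proof}[Proof of Lemma~\ref{lem:donsker}]
Construct the ring from the following independent ingredients: the arrivals, the remaining trips of the vehicles initially on the ring, and for each $j$ a sequence $V_j^{(1)},V_j^{(2)},\dots$ of copies of $V_j$, assigned to the vehicles of type $j$ in order of entry. Let $A_j(t)$ and $U_j(t)$ count the arrivals to and the entries from queue $j$ during the first $t$ steps. Then $Q(t)=Q(0)+A(t)-U(t)$.

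Every cell is idle or used at each time. So for integers $t\le hz^2$,
\[
 te-I(t)=\sum_j\sum_{k\le U_j(t)}V_j^{(k)}+\eta(t).
\]
The error $\eta(t)$ accounts for the two end times and for the trips in progress at times $0$ and $t$. Each of its components is at most $1+2LT_{\max}$ in modulus, where $T_{\max}$ is the longest among the initial trips and the first $\lfloor hz^2\rfloor$ trips of each type. Trips have geometric tails, so $T_{\max}/z\to0$ in probability.

Put $S_j(y):=\sum_{k\le y}(V_j^{(k)}-\E V_j)$. Using $Mp=e$, we obtain
\[
 X(t)=M\bigl(A(t)-tp\bigr)+\sum_jS_j\bigl(U_j(t)\bigr)+\eta(t).
\]
Let $\tilde X(t):=M(A(t)-tp)+\sum_jS_j(p_jt)$ at integer times, interpolated linearly. By Donsker's theorem, $\tilde X(z^2\,\cdot)/z$ converges weakly to a Brownian motion with covariance
\[
 \sum_j\Bigl(p_j(1-p_j)(\E V_j)(\E V_j)^\top+p_j\Cov V_j\Bigr)=\Gamma .
\]
Up to time $\tau$ the queue lengths are $O(z)$, so $\max_{t\le\tau}|U_j(t)-p_jt|/z^2\to0$ in probability. The rescaled walks $S_j(z^2\,\cdot)/z$ have continuous limits, and hence $\max_{t\le\tau}|X(t)-\tilde X(t)|/z\to0$ in probability. Continuing $X$ after time $\tau$ with the increments of $\tilde X$ gives the required extension.
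\end{proof}

\section{Staircases in white noise}\label{app:stair}

Place two independent Poisson processes of intensity $N/2$ in the unit square, and give their points the signs $+1$ and $-1$ respectively. Let $\Sigma(N)$ be the expected maximum, over non-decreasing functions $f\colon[0,1]\to[0,1]$, of the sum of the signs under the graph of $f$. The up-right matching theorem~\cite{LS,Shor} states that
\begin{equation}\label{eq:LS}
 \Sigma(N)=\Theta\bigl(\sqrt N\log^{3/4}N\bigr)\qquad\text{as }N\to\infty.
\end{equation}
A proof of exactly this Poisson form is given in~\cite[Section~3]{BK}. We also use a standard consequence of~\cite{KMT}: a Poisson process $\Pi$ of rate $\mu\ge2$ can be coupled to a standard Brownian motion $B$ so that $\E\max_{t\le1}|\Pi(t)-\mu t-\sqrt\mu B(t)|=O(\log\mu)$.

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
Each $\sigma_L$ is positive and finite, so we may take $L$ large. Put $N:=L^2\log L$ and divide the square into $L$ vertical strips of equal width. On the $k$th strip, replace $f$ by its value $t_k$ at the left end. The points that are thereby removed from under the graph have non-decreasing strip numbers when listed by height. The expected number of sets of $r$ points with this property is
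\[
 \frac{(N/L)^r}{r!}\binom{L+r-1}{r}\le\Bigl(\frac{8N(L+r)}{Lr^2}\Bigr)^r\le2^{-r}\qquad\text{for }r\ge32L\log L .
\]
So restricting $f$ to be constant on the strips changes $\Sigma(N)$ by $O(L\log L)$.

In the $k$th strip, the sum of the signs below height $t$ can be coupled to $\sqrt{N/L}\,B_k(t)$ with a uniform error of mean $O(\log L)$. This can be done independently for different strips. Altogether,
\[
 \Sigma(N)=\sqrt N\sigma_L+O(L\log L),\qquad\text{so that}\qquad
 \sigma_L=\frac{\Sigma(N)}{\sqrt N}+O\bigl(\log^{1/2}L\bigr).
\]
The claim now follows from~\eqref{eq:LS}.
\end{proof}

\begin{lemma}\label{lem:weights}
Let $w_1,\dots,w_L\in(0,2K/L]$ have sum one, and put
\[
 \sigma(w):=\E\max_{0\le t_1\le\dots\le t_L\le1}\sum_k\sqrt{w_k}\,B_k(t_k).
\]
Then $|\sigma(w)-\sigma_L|$ is bounded by a constant depending only on $K$.
\end{lemma}

\begin{proof}
Let $\sigma'(w)$ be the same expected maximum with the $t_k$ restricted to multiples of $1/L$. There are at most $4^L$ such sequences. Round a general sequence down to one of them. For a fixed rounded sequence, the loss is at most a variable distributed as $\sum_k\sqrt{w_k/L}\,|g_k|$, with $g_k$ independent standard normal. This variable has mean at most $1$, and after centering it is sub-Gaussian with parameter $L^{-1/2}$. Taking the maximum over the rounded sequences gives
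\[
 0\le\sigma(w)-\sigma'(w)\le1+\sqrt{2\log4}.
\]

Now put $x_k:=w_1+\dots+w_k$. We may realize $\sum_k\sqrt{w_k}B_k(t_k)$ as the white-noise measure of the staircase $\bigcup_k(x_{k-1},x_k]\times[0,t_k]$. Its horizontal sections have the form $(x_k,1]$. Let $w'$ be another admissible weight vector, and round the left end of each section up to a partial sum of $w'$. A restricted staircase for $w$ becomes a restricted staircase for $w'$, and the area removed is at most $2K/L$. Hence $\sigma'(w)-\sigma'(w')$ is at most the expected maximum of $4^L$ centered Gaussian variables with variances at most $2K/L$. That maximum is at most $\sqrt{4K\log4}$, and the same holds with $w$ and $w'$ interchanged. Taking $w'_k=1/L$, for which $\sigma(w')=\sigma_L$, completes the proof.
\end{proof}

\end{document}
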